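# Typicality Graphs: Sharp Tail Asymptotics for Random Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P_{XY}$ be a distribution on finite alphabets with $I(X;Y)>0$. Draw two exponentially large random codebooks from the two sides of its typicality graph, and let $U$ count the jointly typical pairs. In explicit ranges of the rates, we determine the logarithms of both tail probabilities of $U$ up to a factor $1+o(1)$. The upper tail is governed by a product form of Wyner's common information. For unequal rates, the probability of a nearly empty subgraph is governed by an isoperimetric function, at the continuity points of that function. For unequal rates and constant composition codebooks, the probability of losing a fixed fraction of the edges is governed by the information bottleneck function.

## I. Introduction

Many coding schemes generate two codebooks independently and then look for jointly typical pairs of codewords. Nazari, Krithivasan, Pradhan, Anastasopoulos and Venkataramanan [1] describe this experiment with the *typicality graph*. Its vertices are the typical $X$- and $Y$-sequences of length $n$, and its edges are the jointly typical pairs. Codebooks of sizes $M_1\approx e^{nR_1}$ and $M_2\approx e^{nR_2}$ induce a random subgraph, whose number of edges we call $U$.

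Two problems are treated separately in [1]: the sizes of the nearly complete subgraphs, and the probability that $U$ is unusually small. We ask whether the extremal subgraphs in fact determine the large deviations of $U$. Write $I=I(X;Y)>0$ and $\Delta=R_1-R_2\ge0$. The question has three parts.

- *How likely is a surplus of edges?* This is our main result. If $\Delta<I<R_1+R_2$, then for every $\delta>0$,
$$-\ln \mathbb P\big(U\ge(1+\delta)\mathbb EU\big)\sim n\sqrt{\delta\,\mathbb EU}\ \min_{X-W-Y}\sqrt{I(XY;W)^2-\big(I(X;W)-I(Y;W)-\Delta\big)^2}.$$
The minimum never exceeds Wyner's common information [9]. For a doubly symmetric binary source at equal rates, the two agree when the correlation is strong enough and differ when it is weak enough.

- *How likely is an empty subgraph?* Suppose that $R_1>I$, that $0<\Delta<I$, and that no right vertex is isolated. Then $-\ln\mathbb P(U=0)\sim K(R_1,\Delta)\,nM_2$ for a single-letter function $K$, except possibly at countably many $\Delta$ for each $R_1$.

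- *How likely is the loss of a fraction $\delta\in(0,1)$ of the edges?* For constant composition codebooks with $R_1>I$ and $0<\Delta<I$, the negative log-probability is asymptotic to $\delta K_0(\Delta)\,nM_2$. Here $K_0$ is the information bottleneck function [10].

Earlier results on $U$ concern coarser scales. In [1], the double exponent $\frac1n\ln\ln(1/\mathbb P(U=0))$ is bounded below asymptotically by $\min\{R_2,R_1+R_2-I\}$, with equality when $R_1<I$. Liu, Yassaee and Verdú [5] prove that this value is exact for i.i.d. codebooks and a worst-case target set of high probability. Tamir, Merhav, Weinberger and Guillén i Fàbregas [6] give superexponential and doubly exponential estimates for the pair count within one codebook. A double exponent determines the log-probability only up to a factor $e^{o(n)}$, and so does not detect the constants above.

The dense subgraphs themselves are studied in [3], [1] and [4]. On the probabilistic side, the closest work is that of Chatterjee and Harel [7], who show that the surplus edges of a random geometric graph in fixed dimension form a clique. The geometry does not enter their leading constant. Here the dimension is proportional to the logarithm of the number of points, and the constant depends on the trade-off between the two sides of a dense subgraph. For high-dimensional geometric graphs of constant edge density, [8] determines the log-probability of the upper tail up to constant factors.

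Section II collects standard facts. Section III defines the model and records the extremal properties that we need. Section IV answers the three questions.

## II. Preliminaries

Logarithms are natural, and auxiliary random variables have finite alphabets. We write $a_n\doteq b_n$ if $a_n/b_n=e^{o(n)}$, and $a_n\sim b_n$ if $a_n/b_n\to1$. Inequalities are asserted for all sufficiently large $n$. The symbols $x,y$ denote sequences of length $n$. We assume that $P_X$ and $P_Y$ have full support and that $I=I(X;Y)>0$.

**Definition 1.** The typical set $\mathcal T^n_\delta(P)$ consists of the sequences whose type differs from $P$ by at most $\delta$ in every entry and vanishes wherever $P$ does.

**Fact 1** [2]. There are polynomially many joint types. If a joint type $Q$ of $(V,V')$ is compatible with a sequence $v$, then the number of $v'$ for which $(v,v')$ has type $Q$ is $\doteq e^{nH_Q(V'|V)}$, uniformly in $Q$.

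**Fact 2.** (a) If $Z$ is binomial with parameters $M$ and $q\le1/2$, and $1\le k\le M$, then
$$(Mq/k)^ke^{-2Mq}\le\mathbb P(Z=k)\le\mathbb P(Z\ge k)\le(eMq/k)^k.$$
(b) If $Z_1,\dots,Z_M\ge0$ are i.i.d. and $\theta>0$, then
$$\mathbb P\Big(\sum_iZ_i\le t\Big)\le\exp\big(\theta t-M\,\mathbb E[1-e^{-\theta Z_1}]\big).$$

The next fact is the deletion lemma of Rödl and Ruciński; see [11].

**Fact 3.** Let $(\xi_v)$ be independent. Let $(Z_e)$ be finitely many nonnegative variables, where each $e$ is a set of one or two indices and $Z_e$ is a function of $(\xi_v)_{v\in e}$. Let $u>0$ and let $m\ge1$ be an integer. With probability at least $1-(u^{-1}\sum_e\mathbb EZ_e)^m$, some set $\mathcal D$ of at most $2m$ indices satisfies $\sum_{e\cap\mathcal D=\emptyset}Z_e<u$.

Indeed, if there is no such set, then the sum of $Z_{e_1}\cdots Z_{e_m}$ over pairwise disjoint $e_1,\dots,e_m$ is at least $u^m$. The mean of this sum is at most $(\sum_e\mathbb EZ_e)^m$.

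**Fact 4** (Suen's inequality [19]). Let $(Z_e)$ be indicators with a dependency graph, meaning that disjoint subfamilies with no edge between them are independent. Write $\sim$ for its adjacency relation, and put $\Theta=\frac12\sum_e\sum_{f\sim e}\mathbb EZ_eZ_f$ and $\vartheta=\max_e\sum_{f\sim e}\mathbb EZ_f$. Then
$$\mathbb P\Big(\sum_e Z_e=0\Big)\le\exp\Big(-\sum_e\mathbb EZ_e+\Theta e^{2\vartheta}\Big).$$

## III. Typicality graphs

Let $\varepsilon_{1n},\varepsilon_{2n},\lambda_n$ tend to zero, with their products with $\sqrt n$ tending to infinity.

**Definition 2** [1]. The typicality graph $G_n$ has left vertex set $V_X=\mathcal T^n_{\varepsilon_{1n}}(P_X)$ and right vertex set $V_Y=\mathcal T^n_{\varepsilon_{2n}}(P_Y)$. Vertices $x$ and $y$ are adjacent if $(x,y)\in\mathcal T^n_{\lambda_n}(P_{XY})$.

We also use a *constant composition version*. Fix joint types $\tilde P_n=P_{XY}+O(1/n)$ with the same support as $P_{XY}$, take $V_X,V_Y$ to be the type classes of their marginals, and keep the adjacency rule. Everything below applies to both versions, except Proposition 3.

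Let $\mu,\nu$ be the uniform distributions on $V_X,V_Y$. Write $g(x,y)$ for the adjacency indicator, $N(\cdot)$ for neighborhoods, and $p$ for the edge density. Each neighborhood is a union of conditional type classes, so Fact 1 gives the following properties.

1. $|V_X|\doteq e^{nH(X)}$, $|V_Y|\doteq e^{nH(Y)}$ and $p\doteq e^{-nI}$.
2. Every nonempty neighborhood has measure $\doteq e^{-nI}$, uniformly. We call the largest such measure $p^*$.
3. In the constant composition version, every neighborhood has measure exactly $p$, by symmetry.

**Definition 3.** Let $R_1\ge R_2>0$, $M_1=\lceil e^{nR_1}\rceil$ and $M_2=\lceil e^{nR_2}\rceil$. Draw $\mathbf X_1,\dots,\mathbf X_{M_1}$ from $\mu$ and $\mathbf Y_1,\dots,\mathbf Y_{M_2}$ from $\nu$, all independently. For index sets $S,T$, put
$$U(S,T)=\sum_{i\in S}\sum_{j\in T}g(\mathbf X_i,\mathbf Y_j),$$
and let $U$ be the sum over all indices. We write $\Delta=R_1-R_2$ and $E_0=R_1+R_2-I$. Thus $\mathbb EU=M_1M_2p\doteq e^{nE_0}$.

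The following lemma is essentially known. Part (i) is the converse for nearly complete subgraphs [1], [3], [4], and part (ii) is an image size bound [18]. We include a proof of the form that we need.

**Lemma 1.** For $n$ in an infinite set, let $A\subseteq V_X$ and $B\subseteq V_Y$ satisfy $\mu(A)\doteq e^{-n\rho_1}$ and $\nu(B)\doteq e^{-n\rho_2}$.

(i) If $A\times B$ contains $\doteq|A||B|$ edges, then $\rho_1=I(X;W)$ and $\rho_2=I(Y;W)$ for some Markov chain $X-W-Y$.

(ii) If $\mu(N(y)\cap A)\doteq e^{-nI}$ uniformly for $y\in B$, then $\rho_1\le I(X;W)$ and $\rho_2=I(Y;W)$ for some Markov chain $X-Y-W$.

*Proof.* Let $(X^n,Y^n)$ be any random edge of $G_n$. Let $J$ be an independent uniform coordinate, and put $W_n=(J,X^{J-1},Y^{J-1})$. The law of $(X_J,Y_J)$ tends to $P_{XY}$. The chain rule gives
$$nH(X_JY_J|W_n)=H(X^nY^n),\quad nH(X_J|W_n)\le H(X^n),\quad nH(Y_J|W_n)\le H(Y^n).$$
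By the support lemma [2], we may reduce $W_n$ to a bounded alphabet while preserving this law and these three conditional entropies. Let $(X,Y,W)$ be a subsequential limit.

For (i), take a uniform edge of $A\times B$. Then $H(X|W)\le H(X)-\rho_1$ and $H(Y|W)\le H(Y)-\rho_2$, while $H(XY|W)$ equals the sum of the two bounds. Hence both bounds are equalities and $I(X;Y|W)=0$.

For (ii), take $Y^n$ uniform on $B$, and then $X^n$ uniform on $N(Y^n)\cap A$. The same two bounds hold, and
$$H(Y|W)+H(X|YW)=H(Y)-\rho_2+H(X|Y).$$
This forces $H(Y|W)=H(Y)-\rho_2$ and $H(X|YW)=H(X|Y)$. ∎

## IV. Atypical random subgraphs

### A. Subgraphs with a surplus of edges

**Definition 4.** For a real number $E$, let
$$\kappa(E)=\min_{X-W-Y}\Big(I(X;W)-R_1+\frac E2\Big)\Big(I(Y;W)-R_2+\frac E2\Big).$$
By the support lemma it suffices to take $|\mathcal W|\le|\mathcal X||\mathcal Y|+2$, and the minimum is attained.

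**Proposition 1.** Let $t=t_n\doteq e^{nE}$, where $E>0$ and $E\ge E_0$.

1. If $E<2R_2$, then $\kappa(E)>0$ and
$$-\ln\mathbb P(U\ge\mathbb EU+t)\sim2n\sqrt{\kappa(E)\,t}.\tag{1}$$
Moreover, for each $\varepsilon>0$ there is $k\doteq\sqrt t$ with the following property. Given $U\ge\mathbb EU+t$, with probability tending to one, some index sets $S,T$ of size at most $k$ satisfy $U(S,T)\ge(1-3\varepsilon)t$.

2. If $\max\{2R_2,E_0\}<E<R_1+R_2$, then
$$-\ln\mathbb P(U\ge\mathbb EU+t)\sim(E-E_0)\,nt/M_2.$$

*Proof.* Part 2 is elementary. Put $k=\lceil(\mathbb EU+t)/M_2\rceil\sim t/M_2$. The event requires some $\mathbf Y_j$ to have at least $k$ neighbors among the left codewords. It occurs if all the $\mathbf Y_j$ equal one fixed non-isolated vertex that has $k$ such neighbors. By Fact 2(a), a non-isolated vertex has at least $k$ such neighbors with probability $\exp(-(E-E_0+o(1))nk)$. The union bound over $j$ and the coincidence of the $\mathbf Y_j$ change the logarithm by $O(nM_2)=o(k)$.

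We turn to part 1. Put $s=\sqrt t$ and $\kappa=\kappa(E)$, and fix $\varepsilon\in(0,1/8)$. Since $E\ge E_0>R_1-I+E/2$, we have
$$\gamma:=I-R_1+E/2>0,\qquad M_1p^*\doteq se^{-\gamma n}.\tag{2}$$
By data processing, both factors in Definition 4 are at least $\gamma$. Hence $\kappa>0$.

**Lower bound on the probability.** Let $W$ attain $\kappa$, and call the two factors $c_1,c_2$. Round $P_{WXY}$ to a joint type with the same support and with error $O(1/n)$. In the constant composition version, give this type the $XY$-marginal $\tilde P_n$. Fix a sequence $w$ of the resulting $W$-type, and let $A\subseteq V_X$ and $B\subseteq V_Y$ be the two conditional type classes given $w$. Then $\mu(A)\doteq e^{-nI(X;W)}$ and $\nu(B)\doteq e^{-nI(Y;W)}$.

For a uniform pair in $A\times B$, the number of occurrences of a letter pair $(a,b)$ is a sum of $|\mathcal W|$ hypergeometric variables. By the Markov property, it has mean $nP_{XY}(a,b)+O(1)$ and vanishes if $P_{XY}(a,b)=0$. Its variance is $O(n)$. Since $n\lambda_n^2\to\infty$, the edge density of $A\times B$ tends to one.

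Put $k_1=\lceil(1+\varepsilon)s\sqrt{c_2/c_1}\rceil$ and $k_2=\lceil(1+\varepsilon)s\sqrt{c_1/c_2}\rceil$. Let $\mathcal F$ be the event that exactly $k_1$ left codewords lie in $A$ and exactly $k_2$ right codewords lie in $B$. We have $M_1\mu(A)/k_1\doteq e^{-nc_1}$ and $M_2\nu(B)/k_2\doteq e^{-nc_2}$. Fact 2(a) therefore gives
$$-\ln\mathbb P(\mathcal F)\sim n(k_1c_1+k_2c_2)\sim2(1+\varepsilon)ns\sqrt\kappa.$$

Condition on $\mathcal F$ and on the indices of these codewords. They are independent and uniform on $A$ and $B$. Markov's inequality, applied to the non-edges, shows that they span at least $(1+\varepsilon)t$ edges with probability tending to one.

The other codewords are independent and uniform on the complements of $A$ and $B$. Let $U'$ count the edges among them. The quantities $k_i/M_i$, $\mu(A)$ and $\nu(B)$ are exponentially small. The edges that meet $A$ or $B$ have measure at most $(\mu(A)+\nu(B))p^*$. Hence $\mathbb EU'/\mathbb EU-1$ is exponentially small. As $\mathbb EU\le te^{o(n)}$, it follows that $\mathbb EU'=\mathbb EU+o(t)$.

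Only edges with a common endpoint are correlated, so by (2),
$$\operatorname{Var}U'\le(1+4M_1p^*)\,\mathbb EU'=o(t^2).$$
Thus $\mathbb P(U\ge\mathbb EU+t\mid\mathcal F)\to1$. Letting $\varepsilon\to0$ proves one half of (1).

**Upper bound on the probability.** We first confine the surplus to a small core, in the spirit of [7], [12].

**Lemma 2.** There is an integer $k\ge s$ with $k\doteq s$ such that, with probability at least $1-3e^{-n^2s}$, some sets $S,T$ of size at most $k$ satisfy
$$U\le\mathbb EU+3\varepsilon t+U(S,T).$$

*Proof.* Put $m=\lceil n^2s(1+\mathbb EU/(\varepsilon t))\rceil\doteq s$. Apply Fact 3 to the edge indicators, with $u=\mathbb EU+\varepsilon t$. Except with probability $e^{-n^2s}$, there are $S_0,T_0$ of size at most $2m$ with $U(S_0^c,T_0^c)<\mathbb EU+\varepsilon t$.

Next fix any $T_0$ of size at most $2m$, and condition on the right codebook. The variables $Z_i=U(\{i\},T_0)$ are independent. By (2), their total mean is at most $2mM_1p^*\le\varepsilon t/e$. Apply Fact 3 with $u=\varepsilon t$ and with $n^2m$ in place of $m$. Except with probability $e^{-n^2m}$, some $S_1$ of size at most $2n^2m$ satisfies $U(S_1^c,T_0)<\varepsilon t$.

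There are $e^{O(nm)}$ choices of $T_0$, so this holds for all of them except with probability $e^{-n^2s}$. In the same way, every $S_0$ of size at most $2m$ has a $T_1$ of size at most $2n^2m$ with $U(S_0,T_1^c)<\varepsilon t$.

Take $S=S_0\cup S_1$, $T=T_0\cup T_1$ and $k=2m(1+n^2)$. Every index pair outside $S\times T$ lies in $S_0^c\times T_0^c$, in $S_1^c\times T_0$, or in $S_0\times T_1^c$. ∎

The core may be larger than $s$ by a subexponential factor, and its codewords need not come from a single dense rectangle. The next lemma shows that neither freedom lowers the cost. Its first step is a mean-field reduction of the kind used in [13].

**Lemma 3.** Let $\mathcal E$ be the event that $U(S,T)\ge(1-3\varepsilon)t$ for some $S,T$ of size at most $k$. Then
$$-\ln\mathbb P(\mathcal E)\ge(2-o(1))\,n\sqrt{(1-8\varepsilon)\kappa t}.$$

*Proof.* *Step 1: decoupling the two sides.* For each outcome in $\mathcal E$, select one pair $S,T$, and put $\phi(x)=\sum_{j\in T}g(x,\mathbf Y_j)$. Pad the list $(\mathbf Y_j)_{j\in T}$ to length $k$ with a dummy vertex that has no neighbors.

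Sample $\ell=\lceil n^2k^4/t^2\rceil\doteq1$ entries $z_1,\dots,z_\ell$ from this list with replacement, and put $\phi_z(x)=\frac k\ell\sum_{i=1}^\ell g(x,z_i)$. By Hoeffding's inequality, $|\phi_z(x)-\phi(x)|>\varepsilon t/k$ has probability at most $2e^{-2\varepsilon^2n^2}<1/|V_X|$. We can therefore select, for each outcome, a list $z$ with
$$\max_x|\phi_z(x)-\phi(x)|\le\varepsilon t/k.\tag{3}$$

There are $e^{O(n\ell)}=e^{o(s)}$ possible lists. Hence one list $z$ is selected on an event $\mathcal E'\subseteq\mathcal E$ with $\mathbb P(\mathcal E')\ge e^{-o(s)}\mathbb P(\mathcal E)$. Define
$$\alpha(x)=\mathbb E\big[\#\{i\in S:\mathbf X_i=x\}\mid\mathcal E'\big],\qquad\beta(y)=\mathbb E\big[\#\{j\in T:\mathbf Y_j=y\}\mid\mathcal E'\big].$$
Both measures have total mass at most $k$.

On $\mathcal E'$, (3) gives $\sum_{i\in S}\phi_z(\mathbf X_i)\ge(1-4\varepsilon)t$. Since $\phi_z$ is now a fixed function, $\sum_x\alpha(x)\phi_z(x)\ge(1-4\varepsilon)t$. Averaging (3) over $\mathcal E'$ also gives $\phi_z(x)\le\sum_yg(x,y)\beta(y)+\varepsilon t/k$. Therefore
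$$\sum_{x,y}\alpha(x)g(x,y)\beta(y)\ge(1-5\varepsilon)t.\tag{4}$$

*Step 2: the cost of $\alpha$ and $\beta$.* With $\ln^+=\max\{\ln,0\}$, put
$$c(x)=\ln^+\frac{s\,\alpha(x)}{kM_1\mu(x)},\qquad c'(y)=\ln^+\frac{s\,\beta(y)}{kM_2\nu(y)},\qquad\Psi=\sum_ic(\mathbf X_i)+\sum_jc'(\mathbf Y_j).$$
We have $\mathbb Ee^{c(\mathbf X_1)}\le1+s/M_1$ and $\mathbb Ee^{c'(\mathbf Y_1)}\le1+s/M_2$, so $\mathbb Ee^\Psi\le e^{2s}$. Jensen's inequality gives $\mathbb Ee^\Psi\ge\mathbb P(\mathcal E')\exp\mathbb E[\Psi\mid\mathcal E']$. Since $c,c'\ge0$, we obtain
$$-\ln\mathbb P(\mathcal E')\ge\sum_x\alpha(x)c(x)+\sum_y\beta(y)c'(y)-2s.\tag{5}$$

*Step 3: reduction to dense rectangles.* Discard the $x$ with $\alpha(x)<\varepsilon t/(k|V_X|)$ and the $y$ with $\beta(y)<\varepsilon t/(k|V_Y|)$. This lowers the sum in (4) by at most $2\varepsilon t$. Partition the remaining vertices on each side into at most $L=O(n)$ classes, on each of which $\alpha$ or $\beta$ varies by at most a factor of two.

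Call a pair of classes $(A,B)$ *heavy* if it contributes at least $\varepsilon t/L^2$ to (4). The heavy pairs together contribute at least $(1-8\varepsilon)t$.

Let $(A,B)$ be heavy. Then $\alpha(A)$ and $\beta(B)$ lie between $\varepsilon t/(L^2k)$ and $k$, so both are $\doteq s$. The edge density of $A\times B$ is at least $\varepsilon t/(4L^2k^2)\doteq1$. For $x\in A$ we have $\alpha(x)/\mu(x)\ge\alpha(A)/(2\mu(A))$, and similarly for $y\in B$. Hence, uniformly,
$$\frac{c(x)}n\ge\frac1n\ln\frac1{\mu(A)}-R_1+\frac E2-o(1),\qquad\frac{c'(y)}n\ge\frac1n\ln\frac1{\nu(B)}-R_2+\frac E2-o(1).$$

It follows that $c(x)c'(y)\ge(\kappa-o(1))n^2$, uniformly over heavy pairs and their vertices. Otherwise, choose violating pairs along a subsequence on which the exponents of $\mu(A)$ and $\nu(B)$ converge. By Lemma 1(i), the two lower bounds converge to the two positive factors of Definition 4 for some $W$. Their product is at least $\kappa$, a contradiction.

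Summing over the heavy pairs gives
$$\Big(\sum_x\alpha(x)c(x)\Big)\Big(\sum_y\beta(y)c'(y)\Big)\ge(\kappa-o(1))\,n^2(1-8\varepsilon)t.$$
The lemma follows from (5) and the inequality between the arithmetic and geometric means. ∎

By Lemma 2, $\mathbb P(U\ge\mathbb EU+t)\le\mathbb P(\mathcal E)+3e^{-n^2s}$. Lemma 3, with $\varepsilon\to0$, completes the proof of (1). The term $3e^{-n^2s}$ is negligible compared with the probability in (1), which proves the conditional statement. ∎

Recall that Wyner's common information is $C(X;Y)=\min_{X-W-Y}I(XY;W)$.

**Corollary 1.** If $\Delta<I<R_1+R_2$ and $\delta>0$, then $-\ln\mathbb P(U\ge(1+\delta)\mathbb EU)\sim C_\Delta\,n\sqrt{\delta\,\mathbb EU}$, where
$$C_\Delta^2=\min_{X-W-Y}\Big[I(XY;W)^2-\big(I(X;W)-I(Y;W)-\Delta\big)^2\Big].$$
Always $0<C_\Delta\le C(X;Y)$. Let $X,Y$ be uniform bits with $\mathbb P(X\ne Y)=q\in(0,1/2)$. Then $C_0=C(X;Y)$ for all sufficiently small $q$, and $C_0<C(X;Y)$ for all $q$ sufficiently close to $1/2$.

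*Proof.* Take $t=\delta\,\mathbb EU$, so that $E=E_0\in(0,2R_2)$. The two factors in Definition 4 have sum $I(X;W)+I(Y;W)-I=I(XY;W)$ and difference $I(X;W)-I(Y;W)-\Delta$. Hence $4\kappa=C_\Delta^2$, and the general claims follow.

For the binary source, let $h$ be the binary entropy function, and put
$$f(q)=2h\Big(\frac{1-\sqrt{1-2q}}2\Big)=2\ln2-\sum_{j\ge1}\frac{(1-2q)^j}{j(2j-1)}.$$
Wyner [9] showed that $C:=C(X;Y)=\ln2+h(q)-f(q)$. As $q\to1/2$, we have $C\sim1-2q$. The choice $W=X$ gives $C_0^2\le(2\ln2-I)I\sim(1-2q)^2\ln2$. This proves the strict inequality.

The series shows that $f$ is increasing and concave, and that $f'(q)\to\infty$ as $q\to0$. Write $u*v=u+v-2uv$. We claim that for small $q$ and all $0\le v\le u\le1/2$,
$$h(u)+h(v)+(h(u)-h(v))^2\le f(q)+f'(q)(u*v-q).\tag{6}$$
Fix $q_0>0$ such that $4h(u)^2\le u$ on $[0,q_0]$. If $u*v\ge q_0$, then for small $q$ the right side exceeds $2$, and (6) holds. If $u=0$, then (6) follows from the concavity of $f$. In the remaining case $0<u<q_0$, and
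$$(h(u)-h(v))^2\le\frac{(u-v)^2h(u)^2}{u^2}\le\frac{(u-v)^2}{4u}\le2h\Big(\frac{u+v}2\Big)-h(u)-h(v).$$
The first step uses the concavity of $h$, and the last uses $-h''\ge1/u$ on $(0,u]$. Also $2h(\frac{u+v}2)\le f(u*v)$, because $(1-2u)(1-2v)\le(1-u-v)^2$. As $f$ lies below its tangent at $q$, (6) follows.

Now let $X-W-Y$. Given $W$, let $u$ and $v$ be the probabilities of the less likely values of $X$ and $Y$. Then $\mathbb E[u*v]\le q$. Put $\xi=H(X|W)-H(Y|W)$. Averaging (6), which is symmetric in $u$ and $v$, gives $H(X|W)+H(Y|W)+\xi^2\le f(q)$. Equivalently, $I(XY;W)\ge C+\xi^2$. For small $q$ we have $C\ge1/2$, and hence $I(XY;W)^2-\xi^2\ge C^2$. ∎

### B. Nearly empty subgraphs

One way to avoid edges is to place the smaller codebook in a set with a small neighborhood, which the larger codebook then misses. Parts of that neighborhood that carry few edges need not be counted. The next definition measures this trade-off.

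**Definition 5.** For a channel $P_{W|Y}$, let $\mathcal Q(W)$ be the set of distributions $Q_{WXY}$ with $Q_{WY}=P_YP_{W|Y}$ and $Q_{XY}=P_{XY}$. For $r\ge I$ and $0\le\Delta<I$, put
$$F_W(r)=\min\{I_Q(X;W):Q\in\mathcal Q(W),\ I_Q(X;WY)\le r\},$$
$$K(r,\Delta)=\inf\{I(Y;W):F_W(r)>\Delta\}.$$

The Markov coupling $X-Y-W$ is feasible for every $r$, and it is the only feasible coupling for $r=I$. Thus $F_W(r)\le\min\{I,I(Y;W)\}$. Since $W=Y$ gives $F_W(r)=I$, we have $\Delta\le K(r,\Delta)\le H(Y)$.

Both $I_Q(X;W)$ and $I_Q(X;WY)$ are convex on $\mathcal Q(W)$, so $F_W$ is convex. Consequently,
$$F_W(r)\ge F_W(r-\eta)-\frac{\eta I}{r-I}\qquad(0<\eta<r-I).\tag{7}$$
The function $K(r,\cdot)$ is nondecreasing, so it has at most countably many discontinuities. We write $K(r,\Delta-)$ for its left limit.

**Proposition 2.** Suppose that $G_n$ has no isolated right vertex. Let $t=t_n\ge0$ satisfy $\max\{t,1\}\doteq e^{nE}$, where $0\le E<E_0$. Put $\Lambda_n=-\ln\mathbb P(U\le t)$.

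1. If $R_1<I$, then $\Lambda_n\sim\mathbb EU$.

2. If $R_1>I$ and $0<\Delta<I$, put $r=R_1+R_2-\max\{E,R_2\}$. Then
$$K(r,\Delta-)\le\liminf\frac{\Lambda_n}{nM_2}\le\limsup\frac{\Lambda_n}{nM_2}\le K(r,\Delta).$$
In particular, $\Lambda_n\sim K(r,\Delta)\,nM_2$ if $K(r,\cdot)$ is continuous at $\Delta$.

3. If $\Delta>I$, then $\Lambda_n\sim M_1\min_y\mu(N(y))\doteq e^{n(R_1-I)}$.

**Remark.** The hypothesis on isolated vertices always holds in the constant composition version. It holds in Definition 2 when $\varepsilon_{2n}=o(\min\{\varepsilon_{1n},\lambda_n\})$. It cannot be dropped in parts 2 and 3, since the whole right codebook falls into an isolated type class with probability $e^{-o(nM_2)}$. Taking $t=0$ shows that the double exponent bound of [1] is tight in case 2 and is not tight in case 3.

*Proof.* Parts 1 and 3 follow from standard estimates, and we prove them first.

In part 1, $(M_1+M_2)p^*\to0$. Conditioning on the right codebook and using Jensen's inequality gives
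$$\mathbb P(U=0)\ge(1-M_2p)^{M_1}=e^{-(1+o(1))\mathbb EU}.$$
For the other direction, erase each edge of the random subgraph independently with probability $\varepsilon$. Apply Fact 4 to the surviving edges, declaring two index pairs adjacent when they share a codeword. Then $\vartheta\to0$ and $\Theta=o(\mathbb EU)$, so
$$\varepsilon^t\,\mathbb P(U\le t)\le e^{-(1-\varepsilon-o(1))\mathbb EU}.$$
Now use $t=o(\mathbb EU)$ and let $\varepsilon\to0$.

In part 3, put $d=M_1\min_y\mu(N(y))$. Both $nM_2$ and $t/M_2$ are $o(d)$. We have $U=0$ if every $\mathbf Y_j$ equals a fixed minimizing $y$ and no left codeword lies in $N(y)$. This has probability $e^{-(1+o(1))d}$. Conversely, $U\le t$ forces some $\mathbf Y_j$ to have at most $t/M_2$ neighbors among the left codewords. By Fact 2(b), this has probability at most $M_2\exp(\theta t/M_2-(1-e^{-\theta})d)$. Let $n\to\infty$ and then $\theta\to\infty$.

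For part 2, note that $r>I$. Put $\tau=\max\{t,M_2\}$, so that $\tau/(M_1M_2)\doteq e^{-nr}$.

**Lower bound on the probability.** We use the following construction, which is valid for every $r\ge I$.

**Lemma 4.** If $F_W(r)>\Delta$, then there are $\eta>0$ and sets $A\subseteq V_X$, $B\subseteq V_Y$ with
$$\nu(B)\doteq e^{-nI(Y;W)},\qquad\mu(A)\le e^{-n(\Delta+\eta)},\qquad\max_{y\in B}\mu(N(y)\setminus A)\le e^{-n(r+\eta)}.$$

*Proof.* The continuous function $\max\{I_Q(X;W)-\Delta,\ I_Q(X;WY)-r\}$ is positive on the compact set $\mathcal Q(W)$. Let $3\eta$ be its minimum.

Choose a sequence $w$ and a conditional type class $B\subseteq V_Y$ given $w$, with joint type $P_{WY}+O(1/n)$. Let $A$ consist of the $x\in V_X$ whose empirical mutual information with $w$ is at least $\Delta+2\eta$.

Let $y\in B$ and $x\in N(y)\setminus A$. By compactness, the type of $(w,x,y)$ is within $o(1)$ of $\mathcal Q(W)$, uniformly. It therefore has $I(X;WY)\ge r+2\eta$. All three estimates now follow from Fact 1. ∎

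Take any $W$ with $F_W(r)>\Delta$, and require the whole right codebook to lie in $B$. This has probability $\exp(-(I(Y;W)+o(1))nM_2)$.

If $E\le R_2$, then $r=R_1$, and $\bigcup_jN(\mathbf Y_j)$ has measure at most $\mu(A)+M_2e^{-n(R_1+\eta)}=o(M_2/M_1)$. The left codebook misses this union with probability $e^{-o(M_2)}$, and then $U=0$.

If $E>R_2$, require the left codebook to miss $A$, which again has probability $e^{-o(M_2)}$. The conditional mean of $U$ is then at most $2M_1M_2e^{-n(r+\eta)}=o(t)$. Hence $U\le t$ with conditional probability tending to one.

Optimizing over $W$ gives $\limsup\Lambda_n/(nM_2)\le K(r,\Delta)$.

**Upper bound on the probability.** We need a converse to Lemma 4. It is a variant of the isoperimetric theorems in [16], [17], in which every neighborhood may leak out of $A$ at a prescribed exponential rate. The labeling in its proof is that of the inherently typical subset lemma of Ahlswede, Yang and Zhang [15].

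**Lemma 5.** Let $r>I$. Suppose that $B\subseteq V_Y$ is nonempty and contains no isolated vertex, and that
$$\mu(A)\le e^{-n\Delta+o(n)},\qquad\max_{y\in B}\mu(N(y)\setminus A)\le e^{-nr+o(n)}.$$
Then $\limsup\frac1n\ln\nu(B)\le-K(r,\Delta-)$.

*Proof.* Pass to a subsequence that attains the upper limit, and fix $\eta\in(0,r-I)$. By compactness, there is a finite set $\mathcal W$ of positive distributions on $\mathcal Y$ such that every distribution $\pi$ on $\mathcal Y$ satisfies $\pi\le e^\eta w$ for some $w\in\mathcal W$.

Consider a uniform element of $B$. To each prefix $y^{i-1}$, assign a label $w_i\in\mathcal W$ that dominates the conditional law of the next letter in this sense. Prefixes of probability zero receive arbitrary labels. Every $y\in\mathcal Y^n$ now has a label sequence $w(y)$ whose $i$th entry depends only on $y^{i-1}$. For $y\in B$,
$$1/|B|\le e^{\eta n}\prod_iw_i(y_i).\tag{8}$$

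By Fact 1, there is $B'\subseteq B$ with $|B'|\doteq|B|$ on which $(w(y),y)$ has a single type $\hat P_{WY}$. Along a further subsequence, $\hat P_{WY}$ tends to some $P_YP_{W|Y}$. By Gibbs' inequality, the product in (8) is at most $e^{-nH_{\hat P}(Y|W)}$ on $B'$. On the other hand, $\prod_i\hat P(y_i|w_i)$ is a probability distribution in $y$, because each label depends only on earlier letters. It equals $e^{-nH_{\hat P}(Y|W)}$ on $B'$. These two observations give
$$e^{n(H(Y|W)-\eta)-o(n)}\le|B'|\le e^{nH(Y|W)+o(n)}.\tag{9}$$

Let $\hat P_{XY}$ be the type of some edge with an endpoint in $B'$. Every pair of this type is an edge, and $\hat P_{XY}\to P_{XY}$. Let $Q\in\mathcal Q(W)$ attain $F_W(r-\eta)$.

There are joint types $Q_n\to Q$ with marginals $\hat P_{WY}$ and $\hat P_{XY}$. To construct them, start from the counts $\lfloor n(1-\zeta_n)Q(w,a,b)\rfloor$, with $\zeta_n\to0$ so slowly that no prescribed marginal count is exceeded. For each $b\in\mathcal Y$, the row and column deficits of the resulting $\mathcal W\times\mathcal X$ table have the same total, which is $o(n)$. They can therefore be filled.

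Now count the pairs $(x,y)\in A\times B'$ for which $(w(y),x,y)$ has type $Q_n$.

- For each $y\in B'$, there are $\doteq e^{nH_Q(X|WY)}$ sequences $x$ that give this type. They are neighbors of $y$, and their total measure is at least $e^{-n(r-\eta)-o(n)}$. Hence at least half of them lie in $A$.
- For each $x$, at most $e^{nH_{Q_n}(Y|WX)}$ sequences $y$ give this type. This holds because $\prod_iQ_n(y_i|w_i,x_i)$ is again a probability distribution in $y$, with undefined conditional laws chosen arbitrarily.

Together with (9), these bounds give
$$\frac1n\ln|A|\ge H(Y|W)+H_Q(X|WY)-H_Q(Y|WX)-\eta-o(1)=H_Q(X|W)-\eta-o(1).$$
Therefore $F_W(r-\eta)=I_Q(X;W)\ge\Delta-\eta$.

Let $0\le\Delta'<\Delta$. By (7), we have $F_W(r)>\Delta'$ provided that $\eta+\eta I/(r-I)<\Delta-\Delta'$. For such $\eta$, $I(Y;W)\ge K(r,\Delta')$. The upper bound in (9) gives $\nu(B)\le e^{-nI(Y;W)+o(n)}$. Letting $\Delta'\uparrow\Delta$ proves the lemma. ∎

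It remains to show that few sets $A$ need to be considered. We use a greedy argument of the graph container type [14]. Given the right codebook, put $D(x)=\sum_jg(x,\mathbf Y_j)$ and $\theta=M_2/\tau$. Since $1-e^{-z}\ge\frac12\min\{1,z\}$ for $z\ge0$, Fact 2(b) gives
$$\mathbb P(U\le t\mid\mathbf Y_1,\dots,\mathbf Y_{M_2})\le\exp\Big(M_2-\frac{M_1}2\,\mathbb E_\mu\min\{1,\theta D\}\Big).$$
Call the right codebook *thin* if $\mathbb E_\mu\min\{1,\theta D\}\le n^2M_2/M_1$. The other codebooks contribute at most $e^{M_2-n^2M_2/2}$, which is negligible.

For a thin codebook, the set $A_0=\{x:\theta D(x)\ge1\}$ satisfies
$$\mu(A_0)\le n^2M_2/M_1,\qquad\sum_j\mu(N(\mathbf Y_j)\setminus A_0)\le n^2\tau/M_1.$$
Put $\sigma=n^4\tau/(M_1M_2)\doteq e^{-nr}$. Call $j$ *good* if $\mu(N(\mathbf Y_j)\setminus A_0)\le\sigma$. At most $M_2/n^2$ indices fail to be good.

Start with $A=\emptyset$. While some good $j$ has $\mu(N(\mathbf Y_j)\setminus A)>2\sigma$, add $N(\mathbf Y_j)$ to $A$. At each step, the measure added inside $A_0$ exceeds $\sigma$ and is more than half of the total measure added. The process therefore stops after at most $\mu(A_0)/\sigma\le M_2/n^2$ steps, with $\mu(A)\le2n^2M_2/M_1\doteq e^{-n\Delta}$. Every good codeword then lies in
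$$B(A)=\{y:\mu(N(y)\setminus A)\le2\sigma\}.$$

The set $A$ is determined by the vertices chosen in the process. A union bound over these vertices and over the set of good indices gives
$$\mathbb P(\text{thin})\le(|V_Y|+1)^{M_2/n^2}\,2^{M_2}\max_A\nu(B(A))^{(1-n^{-2})M_2},$$
where the maximum is over sets with $\mu(A)\le2n^2M_2/M_1$. By Lemma 5, this is at most $\exp(-(K(r,\Delta-)-o(1))nM_2)$. ∎

**Remark.** In Definition 5 it suffices to take $|\mathcal W|\le|\mathcal Y|+2$. Introduce Lagrange multipliers for the constraints $Q_{XY}=P_{XY}$ and $H_Q(X|WY)\ge H(X)-r$. By the minimax theorem, $F_W(r)$ is a supremum of averages $\sum_wP_W(w)\psi(P_{Y|W=w})$, over a family of functions $\psi$ that does not depend on $W$. Choose one whose average exceeds $\Delta$. Carathéodory's theorem then reduces the alphabet while preserving this average, $P_Y$ and $H(Y|W)$.

### C. Subgraphs missing a fixed fraction of their edges

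**Definition 6.** For $0\le\Delta\le I$, the information bottleneck function [10] is
$$K_0(\Delta)=\min\{I(Y;W):X-Y-W,\ I(X;W)\ge\Delta\}.$$

Time sharing shows that $K_0$ is convex. It is therefore continuous on $(0,I)$, where it equals $K(I,\Delta)$. The next proof uses the equality of all degrees on the right side.

**Proposition 3.** Consider the constant composition version, with $R_1>I$ and $0<\Delta<I$. For every $\delta\in(0,1)$,
$$-\ln\mathbb P\big(U\le(1-\delta)\mathbb EU\big)\sim\delta\,K_0(\Delta)\,nM_2.$$

*Proof.* Fix $0<\varepsilon<\min\{\delta/2,1-\delta\}$.

**Lower bound on the probability.** Take $X-Y-W$ with $I(X;W)>\Delta$, and apply Lemma 4 with $r=I$. Require the first $\lceil(\delta+\varepsilon)M_2\rceil$ right codewords to lie in $B$, and the left codebook to miss $A$. This has probability $\exp(-((\delta+\varepsilon)I(Y;W)+o(1))nM_2)$.

Given this event, the mean of $U$ is at most
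$$\frac{M_1M_2\big((1-\delta-\varepsilon)p+e^{-n(I+\eta)}\big)}{1-\mu(A)}=(1-\delta-\varepsilon+o(1))\,\mathbb EU.$$
By Markov's inequality, $U\le(1-\delta)\mathbb EU$ has conditional probability at least $\varepsilon/2$. Now let $\varepsilon\to0$ and optimize over $W$, using the continuity of $K_0$.

**Upper bound on the probability.** Define $D$ as before, so that $\mathbb E_\mu D=M_2p$. Put $d_0=M_1p/n^2$ and $A_0=\{x:D(x)>d_0\}$. Then $\mu(A_0)\le n^2M_2/M_1$.

Suppose first that $\mathbb E_\mu[D1_{A_0}]<(\delta-\varepsilon)M_2p$. Apply Fact 2(b) to $Z_i=(D1_{A_0^c})(\mathbf X_i)$, with $\theta=\varepsilon/d_0$. We have $1-e^{-\theta Z_i}\ge(1-\varepsilon/2)\theta Z_i$. The conditional probability of $U\le(1-\delta)\mathbb EU$ is therefore at most
$$\exp\Big(\theta\,\mathbb EU\,\big[1-\delta-(1-\varepsilon/2)(1-\delta+\varepsilon)\big]\Big)\le e^{-\varepsilon^2n^2M_2/2},$$
which is negligible.

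For every other right codebook, $\sum_j\mu(N(\mathbf Y_j)\cap A_0)\ge(\delta-\varepsilon)M_2p$. Each term is at most $p$, so at least $(\delta-2\varepsilon)M_2$ terms are at least $\varepsilon p$. Call their indices good.

Start with $A=\emptyset$. While some good $j$ has $\mu(N(\mathbf Y_j)\cap A)<\varepsilon p/2$, add $N(\mathbf Y_j)$ to $A$. Each step covers a new part of $A_0$ of measure at least $\varepsilon p/2$. The number of steps is thus at most $2\mu(A_0)/(\varepsilon p)$, which is $o(M_2)$ because $R_1>I$. The final set satisfies $\mu(A)\le2\mu(A_0)/\varepsilon\le e^{-n\Delta+o(n)}$, and there are $e^{o(nM_2)}$ possibilities for it.

Every good codeword lies in $\{y:\mu(N(y)\cap A)\ge\varepsilon p/2\}$. By Lemma 1(ii), applied along subsequences, this set has measure at most $e^{-nK_0(\Delta)+o(n)}$, uniformly in $A$. A union bound over $A$ and over the set of good indices shows that these right codebooks have total probability at most
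$$\exp\big(-((\delta-2\varepsilon)K_0(\Delta)-o(1))\,nM_2\big).$$
Letting $\varepsilon\to0$ completes the proof. ∎

**Remark.** In general, the constant in Proposition 2 is not the limit of the one in Proposition 3 as $\delta\to1$. We have $K_0(\Delta)\to0$ as $\Delta\to0$. In contrast, $K(r,0)>0$ whenever $r>I$ and $P_{XY}$ has full support.

To see this, consider channels with $I(Y;W)\to0$. By Pinsker's inequality, $P_{Y|W=w}\to P_Y$ uniformly on a set $\mathcal G$ of letters whose probability tends to one. Define
$$Q_{XY|W=w}=P_XP_{Y|W=w}+\frac{1_{\mathcal G}(w)}{P_W(\mathcal G)}\,(P_{XY}-P_XP_Y).$$
This is eventually nonnegative, and then $Q\in\mathcal Q(W)$. It has $I_Q(X;W)=0$ and $I_Q(X;WY)\to I<r$, so eventually $F_W(r)=0$.

**Remark.** Several boundary cases are not settled here. For the upper tail, they are $E=2R_2$ and $E=E_0>2R_2$. For nearly empty subgraphs, they are $R_1=I$, $\Delta=I$, $R_1=R_2>I$, and the discontinuities of $K(r,\cdot)$.

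## References

[1] A. Nazari, D. Krithivasan, S. S. Pradhan, A. Anastasopoulos and R. Venkataramanan, "Typicality graphs: Large deviation analysis," arXiv:1010.1317, 2010.

[2] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[3] T. S. Han and K. Kobayashi, "Maximal rectangular subsets contained in the set of partially jointly typical sequences for dependent random variables," *Z. Wahrsch. Verw. Gebiete*, vol. 70, 1985.

[4] L. Yu, V. Anantharam and J. Chen, "Graphs of joint types, noninteractive simulation, and stronger hypercontractivity," arXiv:2102.00668.

[5] J. Liu, M. H. Yassaee and S. Verdú, "Sharp bounds for mutual covering," arXiv:1901.00179.

[6] R. Tamir, N. Merhav, N. Weinberger and A. Guillén i Fàbregas, "Large deviations behavior of the logarithmic error probability of random codes," arXiv:1912.09657.

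[7] S. Chatterjee and M. Harel, "Localization in random geometric graphs with too many edges," arXiv:1401.7577.

[8] P. Deka, F. Luo and B. Wu, "Rare event probabilities in random geometric graphs," arXiv:2510.09196.

[9] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[10] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975; N. Tishby, F. C. Pereira and W. Bialek, "The information bottleneck method," *Proc. Allerton Conf.*, 1999.

[11] S. Janson and A. Ruciński, "The deletion method for upper tail estimates," *Combinatorica*, vol. 24, 2004.

[12] M. Harel, F. Mousset and W. Samotij, "Upper tails via high moments and entropic stability," *Duke Math. J.*, vol. 171, 2022.

[13] S. Chatterjee and A. Dembo, "Nonlinear large deviations," *Adv. Math.*, vol. 299, 2016.

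[14] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, 1982. See also W. Samotij, "Counting independent sets in graphs," *European J. Combin.*, vol. 48, 2015, for this method and the related work of Sapozhenko.

[15] R. Ahlswede, E.-H. Yang and Z. Zhang, "Identification via compressed data," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[16] R. Ahlswede and Z. Zhang, "Asymptotical isoperimetric problem," *Proc. IEEE Inf. Theory Workshop*, 1999.

[17] L. Yu, "Exact exponents for concentration and isoperimetry in product Polish spaces," arXiv:2205.07596.

[18] R. Ahlswede, P. Gács and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrsch. Verw. Gebiete*, vol. 34, 1976.

[19] S. Janson, "New versions of Suen's correlation inequality," *Random Structures Algorithms*, vol. 13, 1998.
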